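\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Symmetric factorization in linear time of hierarchical matrices\\ with bounded entries and bounded inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a symmetric $n\times n$ matrix with eigenvalues at least $1$ and diagonal entries at most $\mu$. Its condition number may be of order $\mu n$. If $A$ is a strongly admissible $\cH^2$-matrix of bounded rank on a balanced tree, we construct, deterministically and in $\cO(n)$ arithmetic operations, a symmetric operator $W$ with $\|A^{-1/2}W-I\|\le\eps$. Thus $A\approx WW^T$ with small relative error in every direction. Applying $W$, or an equally accurate inverse of $A$, costs $\cO(\sqrt\mu\,n\log^3(1/\eps))$. Up to powers of $\log(\mu/\eps)$, and after an $\cO(n\log n)$ sort, the same holds on arbitrary point sets in fixed dimension for kernels that are H\"older continuous, decaying and asymptotically smooth. In particular, the Rotne--Prager--Yamakawa mobility matrix of equal spheres with uniformly separated centers has an $\cO(n)$ symmetric factorization at any fixed accuracy, a problem left open by Ambikasaran, O'Neil and Singh. The proof reduces the square root to products with a few principal submatrices, which are chosen by exact quadrature. The reduction needs no hierarchy. Whenever principal submatrices can be applied at a cost proportional to their order, a random choice gives $W$ for the price of $\cO(\sqrt{\mu\log n}\,\log^3(1/\eps))$ products with $A$.
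\end{abstract}

\noindent\textbf{Key words.} Symmetric factorization, matrix square root, hierarchical matrix, strong admissibility, fast multipole method, covariance matrices, Rotne--Prager--Yamakawa tensor.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A23, 65F08, 65F55, 65F60.

\section{Introduction}

This paper concerns the cost of writing a large dense symmetric positive-definite (SPD) matrix as $A=WW^T$. A factor $W$ turns independent normal variates into correlated ones. It is needed to simulate Gaussian processes, and at every time step of Brownian dynamics with hydrodynamic interactions. In both settings the fast multipole method (FMM)~\cite{GR} applies $A$ in linear time, and one would like to apply $W$ just as fast.

Ambikasaran, O'Neil and Singh~\cite{AOS} found an $\cO(n\log^2n)$ factorization under \emph{weak admissibility}, that is, when all off-diagonal blocks in a recursive partition have low rank. Singular kernels in two or more dimensions satisfy only \emph{strong admissibility}: the low-rank blocks are those between well-separated clusters. For the Rotne--Prager--Yamakawa (RPY) mobility matrix of particles filling a volume, their cost rises to $\cO(n^{7/3})$. They close with the problem of finding an $\cO(n)$ symmetric factorization of this matrix.

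We give such a factorization for a general class of strongly admissible matrices. For $0<\eps\le1/2$, an \emph{$\eps$-factorization} of $A$ is a pair of symmetric matrices $W,Z$, each given by a procedure that applies it to a vector, such that
\begin{equation}\label{eq:goal}
\|A^{-1/2}W-I\|\le\eps,\qquad \|A^{1/2}ZA^{1/2}-I\|\le\eps .
\end{equation}
Matrix norms are spectral norms. The first bound implies $(1-\eps)^2A\preceq WW^T\preceq(1+\eps)^2A$. The two together give $\|A^{1/2}ZW-I\|\le3\eps$, so $ZW$ is an approximate symmetric factor of $A^{-1}$.

Our spectral assumption is that, after a known scaling,
\begin{equation}\label{eq:mu}
A\succeq I,\qquad A_{ii}\le\mu\quad(1\le i\le n).
\end{equation}
It holds with $\mu$ independent of $n$ for a bounded covariance kernel plus noise of fixed variance, and for the mobility matrix of equal spheres with separated centers. It allows the condition number $\kappa$ to be of order $\mu n$. The results are as follows.
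\begin{enumerate}
\item[(i)] Every $\cH^2$-matrix of bounded rank on a balanced tree that satisfies \eqref{eq:mu} has an $\eps$-factorization that is built in $\cO(n)$ operations and applied in $\cO(\sqrt\mu\,n\log^3(1/\eps))$ (Theorem~\ref{thm:H2}). The algorithm is deterministic and purely algebraic.
\item[(ii)] Up to powers of $\log(\mu/\eps)$, and after an $\cO(n\log n)$ sort, the same holds for kernel matrices $A\succeq I$ on \emph{arbitrary} point sets in $\R^d$, provided the kernel obeys the smoothness and decay bounds \eqref{eq:kernel} (Theorem~\ref{thm:kernel}). This solves the problem of~\cite{AOS} at any fixed accuracy for all configurations with uniformly separated centers (Corollary~\ref{cor:RPY}).
\item[(iii)] For any matrix satisfying \eqref{eq:mu} whose principal submatrices can be applied at a cost proportional to their order, a randomized construction applies $W$ and $Z$ for the price of $\cO(\sqrt{\mu\log n}\,\log^3(1/\eps))$ products with $A$ (Corollary~\ref{cor:any}). Here only the average of the diagonal needs to be at most $\mu$.
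\item[(iv)] The operators in (i) cannot in general be stored as hierarchical matrices of low rank on the same tree. In a three-dimensional example with $\mu=3$ and small fixed $\eps$, both must have rank $\Omega(n^{2/5})$ in a well-separated block (Proposition~\ref{prop:rank}).
\end{enumerate}

Earlier methods for strongly admissible matrices fall into three groups. Polynomial and Krylov approximations of the square root~\cite{JLH,CS,FKS} need only a fast product, but their iteration bounds depend on the condition number. The method of Jiang, Liang and Huang~\cite{JLH} costs $\cO(\sqrt\kappa\,n)$, and $\kappa$ grows like $n^{2/3}$ for a suspension of fixed density. Direct methods and preconditioners based on recompression~\cite{AD,MHDY,XHC} are fast and accurate as long as the ranks they meet stay small, which is assumed or observed. Finally, some methods use the particular form of the kernel. Fiore, Balboa Usabiaga, Donev and Swan~\cite{Fiore} split the periodic RPY tensor into two positive parts and sample one of them by FFT. They observe linear scaling, and their factor is rectangular and comes without an inverse. Sch\"afer, Katzfuss and Owhadi~\cite{SKO} prove an $\cO(n\log^{2d}(n/\eps))$ bound for Green's functions of elliptic boundary value problems on homogeneous point sets. Harbrecht, Herrmann, Kirchner and Schwab~\cite{HHKS} treat elliptic pseudodifferential covariances in wavelet bases. The results of~\cite{AOS,SKO,HHKS} do not need \eqref{eq:mu}. Ours need neither weak admissibility, nor ellipticity, nor translation invariance. Table~\ref{tab:costs} compares the costs.

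\begin{table}[htbp]
\centering
\caption{Cost of a symmetric factor for fixed accuracy, rank and $\mu$, not counting the sorting of points.}
\label{tab:costs}
\smallskip
\begin{tabular}{|l|l|c|c|}
\hline
Method & Matrices & Construction & Application\\
\hline
\cite{AOS} & weak admissibility & $\cO(n\log^2n)$ & $\cO(n\log n)$\\
\cite{JLH} & RPY & $\cO(n)$ & $\cO(\sqrt\kappa\,n)$\\
\cite{SKO} & Green's functions, homogeneous points & $\cO(n\log^{2d}n)$ & $\cO(n\log^dn)$\\
\hline
Corollary~\ref{cor:H} & $\cH$-matrices with \eqref{eq:mu} & $\cO(n)$ & $\cO(n\log^{3/2}n)$\\
Theorem~\ref{thm:H2} & $\cH^2$-matrices with \eqref{eq:mu} & $\cO(n)$ & $\cO(n)$\\
Theorem~\ref{thm:kernel} & kernels \eqref{eq:kernel}, any points, $A\succeq I$ & $\cO(n)$ & $\cO(n)$\\
\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Recursively preconditioned Chebyshev iteration is used by Axelsson and Vassilevski~\cite{AV} and by Spielman and Teng~\cite{ST}. Subsampled Gram matrices with a shift appear in kernel regression~\cite{RCR,MM} and in the multilevel and recursive dense solvers of~\cite{DMY,DS}. The dependence on $\sqrt\mu$ in place of $\sqrt\kappa$ is that of the accelerated coordinate descent of Lee and Sidford~\cite{LS}. If single-coordinate updates are passed through the blocks of a hierarchical matrix, their method gives a randomized linear solver with extra logarithmic factors. What we add is a recursion whose total cost is a multiple of one fast product, a deterministic choice of the submatrices from the hierarchy, and a treatment of large shifts that yields the square root with no factor of $\log\kappa$.

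Costs are counted in exact real arithmetic, with elementary functions and kernel values at unit cost. The constants are chosen to keep the proofs short. We do not study rounding errors or report experiments.

The paper is arranged as follows. Section~\ref{sec:sub} reduces symmetric factorization to products with principal submatrices. Section~\ref{sec:hier} chooses these submatrices for hierarchical matrices. Section~\ref{sec:apps} treats covariance matrices and the RPY tensor, and proves the rank bound. Section~\ref{sec:concl} lists what remains open.

\section{Symmetric factorization from principal submatrices}\label{sec:sub}

The factors in~\cite{AOS} are built from updates of the identity, $I+UXU^T$, in which $U$ is thin and $X$ is computed densely. We use updates of the same form, but $U$ is never formed and $X$ is applied recursively. We begin with two standard formulas.

\subsection{The Sherman--Morrison--Woodbury formula}

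Doubling $A$ if necessary, assume that $A\succeq2I$. Put
\[
K=A-I,\qquad \Phi=\begin{bmatrix}K^{1/2}&0\end{bmatrix}\in\R^{n\times(n+1)},\qquad C=\Phi^T\Phi .
\]
Then $\Phi\Phi^T=K$ and $K\preceq A\preceq2K$. The matrix $\Phi$ occurs only in the analysis. The Sherman--Morrison--Woodbury formula gives, for $s>0$,
\begin{equation}\label{eq:smw}
(C+I)^{-1}=I-\Phi^TA^{-1}\Phi,\qquad \Phi(C+sI)^{-1}\Phi^T=K(K+sI)^{-1}.
\end{equation}

For $S\subseteq\{1,\dots,n\}$, an \emph{update on $S$} is a matrix $B=aI+\Phi^TX\Phi$ in which $X$ vanishes outside $S\times S$. We call $X$ its \emph{core}. Since $\Phi$ has full row rank and a zero column, $B$ determines $a$ and $X$. In particular, a symmetric update has a symmetric core. Updates on $S$ are closed under sums and products:
\begin{equation}\label{eq:product}
(aI+\Phi^TX\Phi)(a'I+\Phi^TX'\Phi)=aa'I+\Phi^T\bigl(aX'+X(a'I+KX')\bigr)\Phi .
\end{equation}
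Only the principal submatrix $K_{SS}$ enters the core on the right.

\subsection{A quadrature rule for the square root}

We use the trapezoidal rule in a logarithmic variable; see~\cite{HHT,BP} for rules of this kind. Let $\ell\ge1$ be an integer and $u_j=j/\ell$ for $j\in\mathbb Z$. For $\lambda>0$,
\[
\frac2{\pi\ell}\sum_j\frac{\lambda e^{u_j}}{\lambda+e^{2u_j}}
=\sqrt\lambda\cdot\frac1{\pi\ell}\sum_j\operatorname{sech}\bigl(u_j-\tfrac12\log\lambda\bigr).
\]
The Fourier transform of $\operatorname{sech}u$ is $\pi\operatorname{sech}(\pi\xi/2)$. By Poisson summation, the factor multiplying $\sqrt\lambda$ differs from $1$ by at most $2\sum_{i\ge1}\operatorname{sech}(\pi^2i\ell)\le5e^{-\pi^2\ell}$. Subtracting the same identity at $\lambda=1$, and applying the result to the eigenvalues of $A$, we obtain
\begin{equation}\label{eq:quad}
\Bigl\|A^{-1/2}\Bigl(I+\sum_jw_jK(K+s_jI)^{-1}\Bigr)-I\Bigr\|\le10e^{-\pi^2\ell},
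\qquad s_j=1+e^{2u_j},\quad w_j=\frac{2e^{3u_j}}{\pi\ell s_j}.
\end{equation}
Note that
\begin{equation}\label{eq:weights}
w_js_j^{-1/2}\le\ell^{-1}\min(1,e^{3u_j}).
\end{equation}

\subsection{Symmetric factorization from a ladder}

The matrix $C$ is a sum of $n$ rank-one terms, one for each row of $\Phi$. The larger the shift $t$, the fewer of these terms are needed to approximate $C+tI$. The next definition records the rate that we require.

\begin{definition}
Let $\tau\ge1$ and $t_k=2^{18k}\tau$. A \emph{ladder} for $A$ with parameters $(\tau,T)$ is a sequence of nonnegative diagonal matrices $D_0=I,D_1,D_2,\dots$, all but finitely many zero, with the following properties. Here $C_k=\Phi^TD_k\Phi$, and $S_k$ is the union of the supports of $D_k,D_{k+1},\dots$.
\begin{enumerate}
\item[(L1)] $-2^{-k}(C+t_kI)\preceq C_k-C\preceq2^{-k}(C+t_kI)$ for all $k\ge1$.
\item[(L2)] For all $k\ge0$, both $|S_k|$ and the cost of applying $K_{S_kS_k}$ are at most $2^{-12k}T$.
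\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:ladder}
Given a ladder for $A\succeq2I$ with parameters $(\tau,T)$, there is for every $0<\eps\le1/2$ an $\eps$-factorization of $A$ in which
\[
Z\text{ is applied in }\cO\bigl(T\sqrt\tau\log(1/\eps)\bigr)
\quad\text{and}\quad
W\text{ is applied in }\cO\bigl(T\sqrt\tau\log^3(1/\eps)\bigr)
\]
operations. The constants are absolute, and no further precomputation is needed.
\end{theorem}

The proof rests on two lemmas. We write $B\approx_\eta G^{-1}$ if $B$ is symmetric and $\|G^{1/2}BG^{1/2}-I\|\le\eta$. The first lemma says that Chebyshev iteration can be carried out on cores alone.

\begin{lemma}\label{lem:cheb}
Let $G=tI+\Phi^TD\Phi$, where $t>0$ and $D\succeq0$ is diagonal with support in $S$. Let $B$ be a symmetric update on $S$ with $\alpha_-G^{-1}\preceq B\preceq\alpha_+G^{-1}$, for known $0<\alpha_-<\alpha_+$. For $0<\eta<1$ put
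\[
q=\Bigl\lceil\tfrac12\sqrt{\alpha_+/\alpha_-}\,\log(2/\eta)\Bigr\rceil .
\]
There is an update $B'\approx_\eta G^{-1}$ on $S$ whose core can be applied using $q$ products with the core of $B$, at most $2q$ products with $K_{SS}$, and $\cO(q(1+|S|))$ further operations. The same computation yields the scalar part of $B'$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_q$ be the zeros of the Chebyshev polynomial of degree $q$ for $[\alpha_-,\alpha_+]$. On that interval,
\[
\Bigl|\prod_i(1-z/z_i)\Bigr|\le2\exp\bigl(-2q\sqrt{\alpha_-/\alpha_+}\bigr)\le\eta .
\]
Set $Y_0=0$, $Y_i=Y_{i-1}+z_i^{-1}B(I-GY_{i-1})$ and $B'=Y_q$. Then
\[
I-G^{1/2}B'G^{1/2}=\prod_i\bigl(I-z_i^{-1}G^{1/2}BG^{1/2}\bigr),
\]
so $B'\approx_\eta G^{-1}$. Each $Y_i$ is an update $a_iI+\Phi^TX_i\Phi$ on $S$. To compute $X_qv$, carry the pair $(a_i,X_iv)$ through the recurrence. By \eqref{eq:product}, multiplying on the left by an update costs one product with $K_{SS}$ and one with the core of that update. Each step does this once for $G$, whose core is diagonal, and once for $B$.
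\end{proof}

The second lemma provides a preconditioner for each rung of the ladder. Let $L\ge1$ be the first index with $S_L=\emptyset$.

\begin{lemma}\label{lem:rec}
Let $G_k=C_k+t_kI$. For each $k\ge0$ there is an update $P_k\approx_{1/2}G_k^{-1}$ on $S_k$ whose core can be applied in $\cO(2^{-12k}T)$ operations.
\end{lemma}

\begin{proof}
For $k\ge L$ take $P_k=I/t_k$, whose core is zero. Let $k<L$, and suppose that $P_{k+1}$ has been constructed. By (L1), $\frac12(C+t_iI)\preceq G_i\preceq\frac32(C+t_iI)$ for every $i$. Hence $\frac13G_k\preceq G_{k+1}\preceq3\cdot2^{18}G_k$, and
\[
\tfrac16\,2^{-18}G_k^{-1}\preceq P_{k+1}\preceq\tfrac92\,G_k^{-1}.
\]
Since $S_{k+1}\subseteq S_k$, Lemma~\ref{lem:cheb} applies on $S_k$ with $\eta=1/2$. It gives $P_k$ with $q=\lceil2^8\sqrt{27}\log4\rceil\le2^{11}$. By (L2), the costs $\gamma_k$ of the cores satisfy
\[
\gamma_k\le2^{11}\gamma_{k+1}+\cO(2^{-12k}T),\qquad\gamma_L=0 .
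\]
Therefore $\gamma_k=\cO\bigl(2^{-12k}T\sum_{i\ge0}2^{-i}\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
\emph{The inverse.} Let $G=C+I$. Since $G\preceq G_0\preceq\tau G$, we have $(2\tau)^{-1}G^{-1}\preceq P_0\preceq\frac32G^{-1}$. Lemma~\ref{lem:cheb} with $\eta=\eps/4$ gives $B=aI+\Phi^TX\Phi\approx_\eta G^{-1}$, and $X$ is applied at the stated cost. By \eqref{eq:smw},
\[
B-G^{-1}=(a-1)I+\Phi^T(X+A^{-1})\Phi .
\]
This matrix has norm at most $\eta$, and its last diagonal entry is $a-1$. Thus $|a-1|\le\eta$ and $\|K^{1/2}(X+A^{-1})K^{1/2}\|\le2\eta$. As $A\preceq2K$, the matrix $Z=-X$ satisfies \eqref{eq:goal}.

\emph{The square root.} Let $\ell=\lceil\log_2(1/\eps)\rceil$, so that the error in \eqref{eq:quad} is $\cO(\eps)$. We shall choose updates $B_j=a_jI+\Phi^TX_j\Phi\approx_{\eta_j}(C+s_jI)^{-1}$ and set
\begin{equation}\label{eq:W}
W=I+\sum_jw_j\Phi B_j\Phi^T=I+\Bigl(\sum_jw_ja_j\Bigr)K+K\Bigl(\sum_jw_jX_j\Bigr)K .
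\end{equation}
This matrix is symmetric. We have $\|A^{-1/2}\Phi\|\le1$, $\|(C+s_jI)^{-1/2}\|\le s_j^{-1/2}$ and $\|(C+s_jI)^{-1/2}\Phi^T\|\le1$. By \eqref{eq:smw} and \eqref{eq:weights}, the error due to the $j$th term is therefore
\begin{equation}\label{eq:term}
w_j\bigl\|A^{-1/2}\bigl(\Phi B_j\Phi^T-K(K+s_jI)^{-1}\bigr)\bigr\|\le\eta_j\,\ell^{-1}\min(1,e^{3u_j}).
\end{equation}
We distinguish four ranges of $j$.

(a) If $u_j<-\ell$, take $B_j=0$. By \eqref{eq:term} with $\eta_j=1$, these terms contribute an error $\cO(\eps)$.

(b) If $u_j\ge-\ell$ and $s_j<t_\ell$, apply Lemma~\ref{lem:cheb} to $C+s_jI$ on the full index set, with $\eta_j=\eps/s_j$. Precondition with $P_0$ if $s_j<\tau$, and with $P_k$ if $t_k\le s_j<t_{k+1}$. The ratio $\alpha_+/\alpha_-$ is $\cO(1+\tau/s_j)$. The errors \eqref{eq:term} sum to $\cO(\eps)$. In this range $u_j=\cO(\ell+\log\tau)$, so the total cost is at most a constant times
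\[
T\sum_j\bigl(1+\sqrt{\tau/s_j}\bigr)\log(s_j/\eps)
=\cO\bigl(T\sqrt\tau\,\ell^3+T\ell(\ell+\log\tau)^2\bigr)=\cO(T\sqrt\tau\,\ell^3).
\]

(c) If $t_k\le s_j<t_{k+1}$ with $\ell\le k<L+\ell$, replace $C$ by $C_k$. For $k<L$, apply Lemma~\ref{lem:cheb} on $S_k$ to $C_k+s_jI$, with preconditioner $P_k$ and accuracy $2^{-k}$. This costs $\cO(k2^{-12k}T)$. For $k\ge L$, take $B_j=I/s_j$. Condition (L1) remains true when $t_k$ is increased to $s_j$, so in both cases $\eta_j=\cO(2^{-k})$. Each $k$ accounts for $\cO(\ell)$ values of $j$. The errors sum to $\cO(\sum_{k\ge\ell}2^{-k})=\cO(\eps)$, and the costs sum to $\cO(T\ell+\ell^2)$.

(d) If $s_j\ge t_{L+\ell}$, take $B_j=0$. Condition (L1) at $k=L$ gives $\|K\|\le t_L$. The left side of \eqref{eq:term} is then at most $w_j\|K\|^{1/2}/s_j\le\ell^{-1}(t_L/s_j)^{1/2}$, and these numbers sum to $\cO(\eps)$.

The total error is $\cO(\eps)$. Dividing $\eps$ by an absolute constant completes the proof.
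\end{proof}

Range (c) is where the dependence on the condition number disappears. There may be as many as $\cO(\ell\log\kappa)$ large shifts, but all of them share the two outer products with $K$ in \eqref{eq:W}. Table~\ref{tab:alg} lists the steps.

\begin{table}[htbp]
\centering
\caption{Applying the symmetric factor $W$ to a vector $v$.}
\label{tab:alg}
\smallskip
\begin{tabular}{|c|l|c|}
\hline
Step & Computation & Cost\\
\hline
1 & Form $y=Kv$ & $\cO(T)$\\
2 & For the shifts in range (b), form $a_j$ and $X_jy$ on all indices & $\cO(T\sqrt\tau\,\ell^3)$\\
3 & For the shifts in range (c), form $a_j$ and $X_jy$ on $S_k$ & $\cO(T\ell+\ell^2)$\\
4 & From the accumulated sums, return $v+(\sum w_ja_j)y+K\sum w_jX_jy$ & $\cO(T)$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:ladder} has two corollaries that need no geometry. The cost hypothesis in the first holds, in particular, when the cost is proportional to the order of the submatrix.

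\begin{corollary}\label{cor:any}
Let $n\ge2$, $A\succeq I$ and $\tr A\le\mu n$. Suppose that every principal submatrix of order $m$ can be applied in $T(m/n)^{3/4}$ operations, where $T\ge n$.
\begin{enumerate}
\item[(a)] A randomized algorithm that reads only the diagonal of $A$ and takes $\cO(n)$ operations gives, with probability at least $1-n^{-10}$, an $\eps$-factorization that is applied in $\cO(T\sqrt{\mu\log n}\,\log^3(1/\eps))$ operations.
\item[(b)] A deterministic polynomial-time algorithm gives an $\eps$-factorization that is applied in $\cO(T\sqrt\mu\,\log^3(1/\eps))$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
Double $A$ and $\mu$, so that $A\succeq2I$ and $\tr K\le\mu n$. We shall take $\tau\ge\mu$. If $2^{16k}\ge n$, then $\|K\|\le\mu n\le2^{-k}t_k$, and $D_k=0$ satisfies (L1). For the other $k\ge1$ it suffices to satisfy (L1) with $\cO(2^{-16k}n)$ nonzero weights, because (L2) then holds with $\cO(T)$ in place of $T$. Put $F=\Phi(C+t_kI)^{-1/2}$, with rows $f_i^T$. Then $\|F\|\le1$ and $\|f_i\|^2\le K_{ii}/t_k$, and (L1) reads
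\[
\|F^TD_kF-F^TF\|\le2^{-k}.
\]

(a) Draw $n_k=\lceil2^{-16k}n\rceil$ independent indices with probabilities $\pi_i=K_{ii}/\tr K$. Each draw of $i$ adds $1/(n_k\pi_i)$ to the $i$th weight. With the alias method, all draws together take $\cO(n)$ operations. Then $F^TD_kF$ has mean $F^TF\preceq I$, and it is a sum of independent positive semidefinite matrices of norm at most $\rho=4^{-k}\mu/\tau$. After centering, the summands still have norm at most $\rho$, and their second moments sum to at most $\rho I$. The matrix Bernstein inequality~\cite{Tropp} bounds the probability of a deviation $\delta\le1$ in norm by $2(n+1)\exp(-\delta^2/(3\rho))$. For $\delta=2^{-k}$ this is $2(n+1)\exp(-\tau/(3\mu))$. Take $\tau$ to be a large multiple of $\mu\log n$ and sum over $k$.

(b) Cohen, Nelson and Woodruff~\cite{CNW} prove that, for $\|F\|=1$ and $0<\delta<1$, one can find in deterministic polynomial time a diagonal $D\succeq0$ with $\cO(\|F\|_{\mathrm F}^2/\delta^2)$ nonzero entries such that $\|F^TDF-F^TF\|\le\delta$. The same holds for $\|F\|\le1$: take $D=0$ if $\|F\|^2\le\delta$, and rescale otherwise. With $\tau=\mu$ and $\delta=2^{-k}$ we have $\|F\|_{\mathrm F}^2/\delta^2\le4^k\mu n/t_k=2^{-16k}n$.
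\end{proof}

By an \emph{$\cH$-matrix of rank $r$} we mean a matrix partitioned into blocks of rank at most $r$, stored in factored form, such that each row and each column meets $\cO(\log n)$ blocks. Both weak and strong admissibility are allowed.

\begin{corollary}\label{cor:H}
Let $A$ be a sum of $b$ $\cH$-matrices of rank $r$, whose orderings of the indices may be unrelated. If $A\succeq I$ and $\tr A\le\mu n$, then Corollary~\ref{cor:any}(a) gives an $\eps$-factorization that is applied in $\cO(br\sqrt\mu\,n\log^{3/2}n\,\log^3(1/\eps))$ operations.
\end{corollary}

\begin{proof}
A principal submatrix of order $m$ involves $\cO(bm\log n)$ rows of the stored factors, so it is applied in $\cO(brm\log n)$ operations.
\end{proof}

\section{Symmetric factorization of hierarchical matrices}\label{sec:hier}

Corollary~\ref{cor:any} offers either a fast construction or a bound free of $\log n$. With nested bases we can have both, without randomness.

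\subsection{Hierarchical matrices with strong admissibility}

We use the following form of the $\cH^2$ format~\cite{Borm}. The indices are distributed among the leaves of a complete binary tree of depth $H$, where $2^H\le n$, with at most $r$ indices in each leaf. A node, identified with the set of indices below it, is a \emph{cluster}. Each level carries a symmetric and reflexive \emph{neighbor} relation. A cluster has at most $r$ neighbors, and the parents of neighbors are neighbors.

Each cluster $Q$ has a basis matrix $U_Q$ with $|Q|$ rows and at most $r$ columns. The bases are nested: the rows of $U_Q$ that belong to a child $Q'$ equal $U_{Q'}R_{Q'}$ for a transfer matrix $R_{Q'}$. A symmetric matrix $A$ is an \emph{$\cH^2$-matrix with parameter $r$} if
\begin{equation}\label{eq:H2}
A_{QQ'}=U_Q\Sigma_{QQ'}U_{Q'}^T
\end{equation}
whenever $Q$ and $Q'$ are not neighbors but their parents are. It is given by the leaf bases, the matrices $R_Q$ and $\Sigma_{QQ'}$, and the blocks between neighboring leaves. The usual upward and downward passes apply $A$ in $r^{\cO(1)}2^H$ operations. By nestedness, every block between two clusters on one level that are not neighbors has the form \eqref{eq:H2}.

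\begin{theorem}\label{thm:H2}
Let $A$ be an $\cH^2$-matrix with parameter $r\ge2$ that satisfies \eqref{eq:mu}. A deterministic algorithm constructs, in $r^{\cO(1)}n$ operations, an $\eps$-factorization that is applied in $r^{\cO(1)}\sqrt\mu\,n\log^3(1/\eps)$ operations.
\end{theorem}

Kernel matrices raise two further difficulties. The tree of an arbitrary point set is not balanced, and expansions of fixed order do not give a spectral error independent of $n$. Let $x_1,\dots,x_n\in\R^d$ be distinct, and let
\begin{equation}\label{eq:A}
A=\bigl[g(x_i,x_j)\bigr]_{i,j=1}^n+N_0 .
\end{equation}
The kernel $g$ is continuous, has values in $\R^{b\times b}$, and satisfies $g(x,y)=g(y,x)^T$. The matrix $N_0$ is symmetric and has at most $c$ nonzero entries in each row, each of modulus at most $\mu$. Fix $0<\beta\le1$ and put $\omega(\rho)=\min(\rho^\beta,\rho^{-\beta})$. With $\rho=|x-y|>0$, we assume
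\begin{equation}\label{eq:kernel}
|g(x,y)|\le\mu\min(1,\rho^{-\beta}),\qquad
|\partial_{x,y}^\alpha g(x,y)|\le\mu\,\omega(\rho)\Bigl(\frac{c|\alpha|^2}{\rho}\Bigr)^{|\alpha|}\quad(|\alpha|\ge1).
\end{equation}
This is asymptotic smoothness in a Gevrey form, which allows cutoff functions, together with H\"older continuity and algebraic decay. The kernel itself need not be positive definite.

By \emph{sorting} the points we mean Step~1 of Section~\ref{sec:kernel}. It is the usual geometric preparation for an adaptive FMM, takes $\cO(n\log n)$ operations, and does not depend on the kernel or the accuracy.

\begin{theorem}\label{thm:kernel}
Let $\mu\ge1$, let $A$ satisfy \eqref{eq:A} and \eqref{eq:kernel}, and suppose that $A\succeq I$. Once the points are sorted, a deterministic algorithm constructs, in $\cO(n\log^{c_d}(\mu/\eps))$ operations, an $\eps$-factorization that is applied in $\cO(\sqrt\mu\,n\log^{c_d}(\mu/\eps))$ operations. The exponent $c_d$ depends only on $d$. The implied constants depend only on $d,b,c,\beta$, and not on the positions of the points.
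\end{theorem}

\subsection{Ladders from exact quadrature}

Both theorems come from the next lemma. It says that weights which reproduce inner products on the far-field bases satisfy (L1) at a shift governed by the near field alone. The size of the far field does not enter, and neither part has to be positive.

\begin{lemma}\label{lem:key}
Let $V\subseteq\R^n$ be a subspace, and let $D\succeq0$ be diagonal with $v^TDv=v^Tv$ for all $v\in V$. Let $N$ be symmetric with $y^TKy=y^TNy$ for all $y\perp V$, and put
\[
\lambda=\|(I+D)^{1/2}N(I+D)^{1/2}\| .
\]
If $8\lambda\le2^{16k}\tau$, then $D_k=D$ satisfies (L1).
\end{lemma}

\begin{proof}
Write $\|f\|_D^2=f^TDf$. Let $\theta\in\R^{n+1}$ and $f=\Phi\theta$. By duality, the distance from $f$ to $V$ in the norm $\|\cdot\|_{I+D}$ is the maximum of $y^Tf$ over all $y\perp V$ with $y^T(I+D)^{-1}y\le1$. For such $y$,
\[
(y^Tf)^2\le(y^TKy)\|\theta\|^2=(y^TNy)\|\theta\|^2\le\lambda\|\theta\|^2 .
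\]
Hence $f=v+e$ with $v\in V$ and $\|e\|^2+\|e\|_D^2\le\lambda\|\theta\|^2$. Since $\|v\|_D=\|v\|$,
\[
\bigl|\,\|f\|_D-\|f\|\,\bigr|\le\|e\|_D+\|e\|\le\sqrt{2\lambda}\,\|\theta\| .
\]
It follows that
\[
\bigl|\,\|f\|_D^2-\|f\|^2\bigr|\le2\sqrt{2\lambda}\,\|f\|\|\theta\|+2\lambda\|\theta\|^2
\le\Bigl(\sqrt{2\lambda/t_k}+2\lambda/t_k\Bigr)\bigl(\|f\|^2+t_k\|\theta\|^2\bigr).
\]
The hypothesis gives $2\lambda/t_k\le4^{-k-1}$, so the first factor on the right is at most $2^{-k}$. This is (L1) tested on $\theta$.
\end{proof}

The weights are found by Carath\'eodory reduction, applied hierarchically as in~\cite{LL}. Suppose that a group of indices carries nonnegative weights and that the weighted sums of $\nu$ given functions are to be preserved. Among any $\nu+1$ indices of positive weight, the vectors of function values are linearly dependent. We move the weights along this dependence until one of them vanishes. Repeating this leaves at most $\nu$ positive weights, at a cost of $\cO(\nu^3)$ for each index removed.

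We also use two elementary bounds. Define the \emph{mass} of an index set as the sum of $1+D_{ii}$ over it. If a block has entries at most $a$ in modulus and its row and column sets have mass at most $m$, then its norm after scaling on both sides by $(I+D)^{1/2}$ is at most $am$. If a block matrix has at most $r$ nonzero blocks in each block row and block column, then its norm is at most $r$ times the largest norm of a block.

\subsection{The algorithm for $\cH^2$-matrices}

\begin{proof}[Proof of Theorem~\ref{thm:H2}]
Double $A$ and $\mu$. Since $K\succeq0$, all its entries are at most $\mu$ in modulus. Put $\tau=16\mu r^2$.

Let $1\le k\le H/16$, and consider the clusters $16k$ levels above the leaves. There are at most $2^{-16k}n$ of them, and each has at most $2^{16k}r$ indices. Let $V$ consist of the vectors whose restriction to each such cluster $Q$ lies in the range of $U_Q$. Obtain $D_k$ from $D_{k-1}$ by Carath\'eodory reduction in each $Q$, preserving the total weight and the weighted sums of all products of two columns of $U_Q$. At most $r^2+1$ indices survive in $Q$. By nestedness and induction on $k$, these sums equal the unweighted sums over $Q$. Thus $v^TD_kv=v^Tv$ on $V$, and $Q$ has mass $2|Q|$.

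Let $N$ consist of the blocks of $K$ between neighbors on this level. All other blocks have the form \eqref{eq:H2}, so $y^TKy=y^TNy$ for $y\perp V$. The two elementary bounds give $\lambda\le2\mu r^22^{16k}$, and Lemma~\ref{lem:key} gives (L1). For $16k>H$ take $D_k=0$, $V=\{0\}$ and $N=K$. Then $\lambda\le\mu n\le\mu r2^{16k}$, and (L1) holds again.

The supports of the $D_k$ are nested. Truncating the tree $16k$ levels above the leaves represents $K_{S_kS_k}$ as an $\cH^2$-matrix with at most $2^{-16k}n$ leaves and parameter $r^2+1$. Hence (L2) holds with $T=r^{\cO(1)}n$. The required rows of the bases are obtained from those of step $k-1$ by transfer matrices. Each entry in a block between neighboring leaves of the truncated tree is computed by climbing at most $16k$ levels. Step $k$ therefore costs $r^{\cO(1)}k2^{-16k}n$, and the sum over $k$ is $r^{\cO(1)}n$. Theorem~\ref{thm:ladder} completes the proof.
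\end{proof}

\subsection{The algorithm for kernel matrices}\label{sec:kernel}

We now prove Theorem~\ref{thm:kernel}. We write the proof for $b=1$. For matrix-valued kernels, use vector-valued polynomials and give all $b$ components at a point the same weight. After multiplying $A$ and $\mu$ by $3$, we have $A\succeq3I$.

\medskip\noindent\textsc{Step 1: Sorting.}
Place the dyadic grid so that one cube contains all points. Build the compressed quadtree, and number the points in its depth-first order, so that the points in any dyadic cube form an interval. This takes $\cO(n\log n)$ operations, with the usual convention that the smallest dyadic cube containing two points is found in constant time~\cite{HP}.

We consider only cubes that contain a point. Two cubes of the same side $h$ are \emph{adjacent} if their closures meet. They form an \emph{admissible pair} if they are not adjacent but their parents are. In that case $h\le|x-y|\le4\sqrt d\,h$ throughout their product. Each ordered pair of distinct points belongs to exactly one admissible pair, and each cube belongs to $\cO(1)$ of them.

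There are $\cO(n)$ admissible pairs. Indeed, Callahan and Kosaraju~\cite{CK} compute in $\cO(n\log n)$ time a list of $\cO(n)$ pairs of point sets that covers all pairs of distinct points, such that in each pair both diameters are at most the distance between the two sets. The point pairs covered by one entry of this list belong to $\cO(1)$ admissible pairs, since the side and the position of the cubes are determined up to $\cO(1)$ choices. We locate these candidates by binary search and remove duplicates. The same count, applied to a subset $S$ of the points, shows that only $\cO(|S|)$ admissible pairs have both cubes meeting $S$.

\medskip\noindent\textsc{Step 2: Approximation in the spectral norm.}
If a cube $Q$ has side $h$ and contains $n_Q$ points, define its \emph{load} as $\Lambda_Q=n_Q\sqrt{\omega(h)}$. The load of an admissible pair $(Q,Q')$ is $\Lambda=1+\Lambda_Q+\Lambda_{Q'}$. The sum of $\sqrt{\omega(h)}$ over all dyadic $h$ is finite, so
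\begin{equation}\label{eq:load}
\sum_Q\Lambda_Q=\cO(n),\qquad\sum_{\text{admissible pairs}}\Lambda=\cO(n).
\end{equation}
As in variable-order methods~\cite{Sauter}, we approximate the more important blocks more accurately. We do so by subdivision, which keeps the polynomial spaces nested.

Let $p\ge16d$ be an integer. For an admissible pair of side $h$ and load $\Lambda$, let $M$ be the least power of two with $M\ge c_1p^2\Lambda^{1/p}$. Divide both cubes into subcubes of side $h/M$, and call a product of two subcubes a \emph{patch}. On each patch, replace $g$ by its tensor Chebyshev interpolant of degree less than $p$ in each variable. Keep the diagonal entries $g(x_i,x_i)$ and the matrix $N_0$. The result is a symmetric matrix $\tilde A$.

By \eqref{eq:kernel}, a Taylor polynomial of total degree $p-1$ approximates $g$ on a patch to within $\cO(\mu\omega(h))\,(2dcp^2/M)^p$. The interpolation operator reproduces this polynomial and has Lebesgue constant at most $p^{2d}\le4^{dp}$. For a large enough constant $c_1$, the error in each entry is therefore at most $\mu\omega(h)2^{-p}/\Lambda$. The error in the block of the pair has norm at most
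\[
\mu\omega(h)2^{-p}\max(n_Q,n_{Q'})/\Lambda\le\mu2^{-p}\sqrt{\omega(h)} .
\]
Summing over the sides $h$ gives $\|\tilde A-A\|=\cO(\mu2^{-p})$. We choose $p=\cO(\log(\mu/\eps))$ so that $\|\tilde A-A\|\le\eps$. Then $\tilde A\succeq2I$, and from now on $K=\tilde A-I$.

\medskip\noindent\textsc{Step 3: Products with principal submatrices.}
A pair of load $\Lambda$ has at most $M^{2d}\le p^{\cO(1)}\Lambda^{1/8}$ patches. By Step~1, H\"older's inequality and \eqref{eq:load}, the number of patches that meet $S\times S$ is at most
\begin{equation}\label{eq:patches}
p^{\cO(1)}|S|^{7/8}n^{1/8}.
\end{equation}
Each patch is described by two intervals of indices and a polynomial. To apply $K_{SS}$ to $v$, form the prefix sums of $v_jx_j^\alpha$ along $S$ for all monomials involved. Each patch then yields, in $p^{\cO(1)}$ operations, a polynomial to be added on an interval. A second pass of prefix sums accumulates these polynomials. The remaining part of $K$ is sparse. Thus \eqref{eq:patches} also bounds the cost of the product, once the patches meeting $S\times S$ have been listed.

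\medskip\noindent\textsc{Step 4: The weights.}
Let $k\ge1$ and $m=2^{16k}$. If $m>n$, put $D_k=0$. Otherwise call a cube \emph{heavy} if $\Lambda_Q>m$. Cut the ordered list of points
\begin{itemize}
\item after every $m$th point,
\item at both ends of every heavy cube, and
\item at both ends of every subcube used in an admissible pair that has a heavy member.
\end{itemize}
Call the resulting intervals \emph{groups}. Each has at most $m$ points. By \eqref{eq:load}, their number is at most
\[
\cO(n/m)+p^{\cO(1)}\sum_{\Lambda>m}\Lambda^{1/8}\le p^{\cO(1)}n\,m^{-7/8}.
\]
The set of cuts shrinks as $k$ grows, so each group is a union of groups from the previous step. At step $0$ the groups are single points.

Obtain $D_k$ from $D_{k-1}$ by Carath\'eodory reduction in each group, preserving the sums of all polynomials of degree less than $2p$ in each variable. By induction, these sums equal the unweighted ones. We have $|S_k|\le p^{\cO(1)}nm^{-7/8}$, so \eqref{eq:patches} is at most $p^{\cO(1)}nm^{-49/64}\le p^{\cO(1)}2^{-12k}n$. This is (L2) with $T=p^{\cO(1)}n$.

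The construction also takes $p^{\cO(1)}n$ operations. The patches are found by descending from the admissible pairs. A node of the compressed tree represents a range of sides, and the largest load in that range is found in constant time because $\omega$ is unimodal. The lists of cuts, patches and indices for step $k$ are obtained by filtering those for step $k-1$, and the bounds on their lengths decrease geometrically.

\medskip\noindent\textsc{Step 5: Verification of (L1).}
If $m>n$, use Lemma~\ref{lem:key} with $V=\{0\}$ and $\lambda=\|K\|=\cO(\mu m)$. Otherwise let $V$ consist of the vectors that agree on each group with a polynomial of degree less than $p$ in each variable. Step~4 gives $v^TD_kv=v^Tv$ on $V$.

To define $N$, we write $\tilde A$ as a telescoping sum over scales, in the manner of~\cite{BCR}. For adjacent cubes $Q,Q'$ of side $h$, let $g_{QQ'}$ be the value of $g$ at their centers if $h\le1$, and $0$ if $h>1$. For any two cubes of equal side whose parents $\hat Q,\hat Q'$ are adjacent, define a block $E_{QQ'}$ as follows. If $Q,Q'$ are adjacent, all its entries equal $g_{QQ'}-g_{\hat Q\hat Q'}$. If they form an admissible pair, its entries are the interpolated values of $g$ minus $g_{\hat Q\hat Q'}$. Extending the blocks by zero, we have
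\[
K=\sum E_{QQ'}+N_0-I .
\]
On the diagonal the sum is infinite and converges by the continuity of $g$.

The entries of a block of side $h$ are $\cO(\mu\omega(h))$. For $h\ge1$ this follows from the first bound in \eqref{eq:kernel} and the error bound of Step~2. For $h<1$, integrate the gradient bound along a segment to get $|g(x,y)-g(x,x)|+|g(x,y)-g(y,y)|=\cO(\mu|x-y|^\beta)$. Hence $g$ varies by $\cO(\mu h^\beta)$ when both arguments range over a set of diameter $\cO(h)$.

If $Q$ is heavy, the cuts in Step~4 ensure that every column of $E_{QQ'}$ lies in $V$. If $Q'$ is heavy, every row does. In either case $y^TE_{QQ'}y=0$ for $y\perp V$. We may therefore take $N$ to be $N_0-I$ plus the blocks in which neither cube is heavy.

The total weight of a group equals its number of points, and at most two groups meet a given cube without being contained in it. So a cube of side $h$ that is not heavy has mass at most
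\[
2n_Q+2m\le4m/\sqrt{\omega(h)} .
\]
Each remaining block, scaled by $(I+D_k)^{1/2}$, thus has norm $\cO(\mu m\sqrt{\omega(h)})$. Each cube occurs in $\cO(1)$ blocks, so the sum over all blocks and all sides has norm $\cO(\mu m)$. No weight exceeds $m$, so $N_0-I$ also contributes $\cO(\mu m)$. Hence $\lambda=\cO(2^{16k}\mu)$, and Lemma~\ref{lem:key} gives (L1) with $\tau=\cO(\mu)$.

\medskip\noindent\textsc{Step 6: Conclusion.}
Theorem~\ref{thm:ladder} gives an $\eps$-factorization of $\tilde A$ at the stated cost. The difference $Y=\tilde A^{1/2}-A^{1/2}$ solves $\tilde A^{1/2}Y+YA^{1/2}=\tilde A-A$, and both square roots are at least $I$. Hence $\|Y\|\le\eps/2$. So $A^{-1/2}\tilde A^{1/2}$ and its inverse are $I+\cO(\eps)$, and the same $W,Z$ form an $\cO(\eps)$-factorization of $A$. Dividing $\eps$ by a constant proves Theorem~\ref{thm:kernel}. \qed

\section{Applications and examples}\label{sec:apps}

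We first check the hypotheses for the families of kernels considered in~\cite{AOS}. We then show that the factors need not be hierarchical.

\subsection{Gaussian, Mat\'ern and biharmonic kernels}

Let $g(x,y)=\phi(|x-y|)$, where $\phi$ is bounded and holomorphic in a sector about the positive real axis. Suppose that $\phi(z)-\phi(0)=\cO(|z|^\beta)$ and $\phi(z)=\cO(|z|^{-\beta})$ in that sector. On a complex polydisc about $x-y$ whose radius is a small multiple of $\rho=|x-y|$, the analytic continuation of the Euclidean norm stays in the sector and has modulus comparable to $\rho$. Cauchy's estimates, applied to $\phi-\phi(0)$ for $\rho\le1$ and to $\phi$ for $\rho\ge1$, give \eqref{eq:kernel}.

This covers the Gaussian kernel $e^{-z^2}$ with $\beta=1$, and the Mat\'ern kernel $z^\nu K_\nu(z)$ with $\beta=\min(1,2\nu)$ for every $\nu>0$. Dividing by the noise variance and applying Theorem~\ref{thm:kernel}, we obtain the following.

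\begin{corollary}
Fix $d$, $\eps$, a noise variance $\sigma^2>0$, and a Gaussian or Mat\'ern kernel $\phi$. For any $n$ distinct points in $\R^d$, once sorted, the matrix $\sigma^2I+[\phi(|x_i-x_j|)]$ has an $\eps$-factorization that is constructed and applied in $\cO(n)$ operations.
\end{corollary}

Since the points are arbitrary, the bound is uniform in the correlation length. The biharmonic kernel $\rho^2\log\rho$ satisfies \eqref{eq:kernel} after multiplication by a cutoff of Gevrey order two. Theorem~\ref{thm:kernel} therefore also applies to it on point sets of bounded diameter, provided a bounded diagonal term makes the matrix uniformly positive definite.

\subsection{The Rotne--Prager--Yamakawa tensor}

Choose units in which the spheres have radius $1$ and the viscosity is $1$. With $\rho=|x_i-x_j|$ and $e=(x_i-x_j)/\rho$, the mobility matrix has the $3\times3$ blocks
\[
\mathcal M_{ij}=\frac1{6\pi}
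\begin{cases}
\bigl(1-\frac{9\rho}{32}\bigr)I+\frac{3\rho}{32}ee^T,&\rho<2,\\[4pt]
\bigl(\frac3{4\rho}+\frac1{2\rho^3}\bigr)I+\bigl(\frac3{4\rho}-\frac3{2\rho^3}\bigr)ee^T,&\rho\ge2 .
\end{cases}
\]
At all separations it has the representation~\cite{Fiore}
\begin{equation}\label{eq:fourier}
\mathcal M_{ij}=\frac1{(2\pi)^3}\int_{\R^3}\exp\bigl(\mathrm i\,\xi\cdot(x_i-x_j)\bigr)\,
\frac{\sin^2|\xi|}{|\xi|^4}\Bigl(I-\frac{\xi\xi^T}{|\xi|^2}\Bigr)\,d\xi .
\end{equation}

\begin{corollary}\label{cor:RPY}
Fix $\delta>0$. For every configuration in $\R^3$ with $|x_i-x_j|\ge\delta$ for $i\ne j$, once sorted, an $\eps$-factorization of $\mathcal M$ can be constructed deterministically and applied in $\cO(n\log^{c_3}(1/\eps))$ operations. The implied constant depends only on $\delta$.
\end{corollary}

The case $\delta=2$ covers all configurations of nonoverlapping spheres. The operator $W$ generates Brownian displacements, and $Z$ solves the resistance problem.

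\begin{proof}
Let $g$ be the formula for $\rho\ge2$, multiplied by a function of Gevrey order two that vanishes for $\rho\le2$ and equals $1$ for $\rho\ge3$. It satisfies \eqref{eq:kernel} with $\beta=1$. The remainder $N_0$ has bounded entries and couples only centers within distance $3$, of which there are at most $(1+6/\delta)^3$ for each particle. By Theorem~\ref{thm:kernel}, it suffices to prove that $\mathcal M\succeq c_\delta I$ for some $c_\delta>0$.

Let $\Gamma_i$ be the surface of the $i$th sphere, and let $\langle u\rangle_i$ be the mean of $u$ over $\Gamma_i$. The Fourier transform of the normalized measure on the unit sphere is $\sin|\xi|/|\xi|$. For a smooth, compactly supported, divergence-free field $u$, \eqref{eq:fourier} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:cs}
\Bigl(\sum_if_i\cdot\langle u\rangle_i\Bigr)^2\le(f^T\mathcal Mf)\int|\nabla u|^2 .
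\end{equation}

Let $0<\eta<1$. For $x$ uniform on $\Gamma_i$ and $j\ne i$, the quantity $|x-x_j|^2$ is uniform on an interval of length $4|x_i-x_j|\ge4\delta$. If $x$ is within $\eta$ of $\Gamma_j$, this quantity lies in a fixed interval of length $4\eta$. Such points therefore cover at most a fraction $\eta/\delta$ of $\Gamma_i$, and they exist only if $|x_i-x_j|\le3$. Choose $\eta$ so that $(1+6/\delta)^3\eta/\delta<1$. Then each $\Gamma_i$ contains a point $p_i$ at distance more than $\eta$ from all other $\Gamma_j$. The balls $\Omega_i$ of radius $\eta/2$ about the $p_i$ are disjoint, and $\Omega_i$ meets no surface other than $\Gamma_i$.

The means $\langle u\rangle_i$ of divergence-free fields supported in $\Omega_i$ span $\R^3$. To see this, let $w\ne0$, and choose $z$ so that $w'=z\times w\ne0$. Let $\chi\ge0$ be a smooth bump in $\Omega_i$ with $\chi(p_i)>0$, and put
\[
u=\nabla\varphi\times z,\qquad\varphi(x)=(|x-x_i|-1)\,\chi(x)\,w'\cdot(x-x_i).
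\]
Then $w\cdot\langle u\rangle_i=\langle\chi\,(w'\cdot(x-x_i))^2\rangle_i>0$, so no nonzero vector is orthogonal to all the means.

All pairs $(\Gamma_i,\Omega_i)$ are congruent. Hence there is a constant $c_\delta>0$ such that each $f_i\in\R^3$ is the mean of such a field $u_i$ with $\int|\nabla u_i|^2\le|f_i|^2/c_\delta$. Substituting $u=\sum u_i$ into \eqref{eq:cs} gives $f^T\mathcal Mf\ge c_\delta\|f\|^2$.
\end{proof}

\subsection{A matrix whose square root is not hierarchical}

The last example explains why $W$ and $Z$ are given as procedures.

\begin{proposition}\label{prop:rank}
There is an $\eps_0>0$ such that, for arbitrarily large $n$, some $\cH^2$-matrix on a three-dimensional grid, with parameter $27$ and satisfying \eqref{eq:mu} with $\mu=3$, has the following property. In every $\eps_0$-factorization, both $W$ and $Z$ have rank at least $n^{2/5}/16$ in a block between two cubes whose distance exceeds their diameter.
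\end{proposition}

\begin{proof}
Let $q$ be a large power of two. Place $q^2$ indices at each site of the grid $\{1,\dots,q\}^3$, so that $n=q^5$. Let $E$ be the $n\times q^3$ incidence matrix of indices and sites, and let $\Delta=\operatorname{tridiag}(-1,2,-1)$ have order $q$. Put
\[
A=I+E(\Delta\otimes I\otimes I)E^T .
\]
Then $A\succeq I$ and $A_{ii}=3$. Bisect the grid cyclically in the three coordinates down to single sites, with touching boxes as neighbors. Then bisect the indices at each site, with each smaller cluster as its only neighbor. Blocks between clusters that are not neighbors are constant, so $A$ is an $\cH^2$-matrix with parameter $27$. The matrix $U=E/q$ has orthonormal columns, and
\[
AU=U(J\otimes I\otimes I),\qquad J=I+q^2\Delta .
\]

Let $u\in\R^q$ be the unit vector obtained by sampling, at the points $i/q$, a fixed nonnegative smooth bump supported in $(1/16,1/4)$. Let $v$ be its mirror image. Then $u^Tv=0$ and $u^TJu=\cO(1)$. For $i\le j$,
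\[
\bigl((J+I)^{-1}\bigr)_{ij}=\frac{\sinh(i\vartheta)\,\sinh((q+1-j)\vartheta)}{q^2\sinh\vartheta\,\sinh((q+1)\vartheta)},
\qquad\cosh\vartheta=1+q^{-2}.
\]
Since $\vartheta$ is of order $1/q$, these entries are of order $1/q$ on the supports of $u$ and $v$. So $u^T(J+I)^{-1}v\ge c_0$ for an absolute $c_0>0$. For $t\ge0$ the entries of $(J+tI)^{-1}$ are nonnegative and decrease in $t$. Consequently
\[
u^TJ^{-1}v\ge c_0,\qquad
-u^TJ^{1/2}v=\frac1\pi\int_0^\infty\sqrt t\;u^T(J+tI)^{-1}v\,dt\ge\frac{2c_0}{3\pi}.
\]

Let $U_1$ and $U_2$ have the columns $U(u\otimes e_i\otimes e_j)$ and $U(v\otimes e_i\otimes e_j)$, for $1\le i,j\le q/4$. These columns are orthonormal and are supported in two cubes of side $q/4$ at distance at least $q/2$. We have
\[
U_1^TA^{1/2}U_2=(u^TJ^{1/2}v)I,\qquad U_1^TA^{-1}U_2=(u^TJ^{-1}v)I,\qquad\|A^{1/2}U_1\|=\cO(1).
\]
By \eqref{eq:goal}, the matrices $U_1^TWU_2$ and $U_1^TZU_2$ differ from these two multiples of the identity by $\cO(\eps_0)$. For small $\eps_0$ they are invertible, and their order is $q^2/16$.
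\end{proof}

\section{Conclusion}\label{sec:concl}

For SPD hierarchical matrices with bounded entries and bounded inverse, in either of the two forms of Section~\ref{sec:hier}, the square root and the inverse can be applied to any fixed relative accuracy in $\cO(n)$ operations. This is the same order as one product with the matrix. The proof combines a recursion on principal submatrices with quadrature rules that are exact on the far-field bases. It covers the RPY mobility matrix for all separated configurations of equal spheres, and Gaussian and Mat\'ern covariances with noise on arbitrary point sets.

Several questions remain. Our cost grows like $\sqrt\mu$, so it is not linear for nearly coincident particles or for densely sampled covariances without noise. Unlike the factorization of~\cite{AOS}, ours does not give the determinant. We do not know whether the factor $\sqrt{\log n}$ in Corollary~\ref{cor:any}(a) can be removed while keeping a construction in linear time. Finally, a practical version would need tuned constants and an analysis of rounding errors.

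\end{document}
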